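# A non-elementary lower bound for the onset of superlinear convergence in a trust-region SQP method without a penalty function

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yamashita and Yabe gave global and superlinear convergence theorems for a penalty-free trust-region SQP method. We ask how long one may have to wait for the superlinear phase. We construct uniformly smooth and regular problems with three variables, one equality constraint and a chain of $J$ nondegenerate saddle points. The method is run in exact arithmetic, with specified convex models and equal radii in its two minimization subproblems, and all hypotheses of the convergence theorems hold. From every point of a fixed box it converges quadratically to a global minimizer. However, the number of steps needed to get within distance one is a tower of exponentials of height $2J+O(1)$. An SQP method with the same models and an $l_1$ penalty function needs $O(J)$ steps.

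We also treat all nonincreasing feasibility tolerances that are at least the original multiple of the KKT residual. On these problems, every polynomial rate of decay still gives a tower. For decay like $(\log k)^{-q}$, the count changes from $J^{1+o(1)}$ to at least triply exponential as $q$ passes $2$.

## 1 Introduction

This paper is concerned with methods that solve

$$
\begin{array}{ll}\text{minimize} & f(x)\\ \text{subject to} & g(x)=0,\qquad x\ge 0,\end{array}\tag{1}
$$

with smooth $f:\mathbf R^n\to\mathbf R$ and $g:\mathbf R^n\to\mathbf R^m$, without combining $f$ and $g$ in a penalty function. The classical SQP method of Han [7] judges its steps by such a function. Fletcher and Leyffer [5] replaced it by a filter. Bielschowsky and Gomes [1] and Gould and Toint [6] instead confine the iterates to a neighborhood of the feasible set.

Yamashita and Yabe [9] use a particularly direct rule for the width of this neighborhood. Their $k$th outer iteration sets a tolerance $\delta_k$ equal to a fixed fraction of the current KKT residual. It restores $\|g(x)\|<\delta_k$, and then reduces $f$ inside this tube until the residual is at most $\delta_k$. According to their theorems, the method converges globally, and near a regular solution it eventually takes full SQP steps and converges superlinearly. They also remark that any tolerances tending to zero suffice for global convergence.

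It is natural to ask whether "eventually" can be replaced by a reasonable bound. Complexity results for approximate KKT points, such as those of Curtis, Robinson and Samadi [3] for a trust-funnel method, do not answer this, because their tests can be passed near a saddle point. The slow unconstrained examples of Cartis, Gould and Toint [2] also concern a first-order test.

For the gradient method, Lee et al. [8] showed that strict saddle points are avoided from almost every starting point. Du et al. [4] showed that passing $J$ of them can nevertheless take $e^{\Omega(J)}$ steps, and Zuo [10] gave an example of this kind in two variables. These two examples are the closest work that we know. We borrow their idea that a coordinate which is contracted during one stage should be the escape direction in the next.

We will show that the tolerance rule of [9] makes this effect non-elementary, even on problems where ordinary SQP steps suffer no cumulative delay. Our problems have $n=3$ and $m=1$. They consist of $J$ copies of one cell followed by a well, and their smoothness and nondegeneracy constants do not depend on $J$. We fix the choices left open in [9] by taking convex models and the smallest permitted radius in the second minimization subproblem (Assumption I below). Let $N$ be the number of accepted steps before the iterates come within $l_\infty$ distance one of their limit. For every starting point in a fixed box, we prove the following.

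| Method | Number of steps $N$ |
|---|---|
| SQP with an $l_1$ penalty function | $O(J)$ |
| Method of [9], original rule | a tower of height $2J+O(1)$ |
| $\delta_k=O(k^{-q})$, any $q>0$ | at least a tower of height $J-O(1)$ |
| $\delta_k=O((\log k)^{-q})$, $q>2$ | at least $\exp(\exp(\exp(\Omega(J))))$ |
| $\delta_k=\Omega((\log k)^{-q})$, $0<q<2$ | at most $J^{1+o(1)}$ |

In the last three rows, the tolerances are nonincreasing and at least the original fraction of the residual.

The delay comes from a feedback loop. As is well known, a tube of width $\delta$ around a curved constraint allows steps of length only about $\sqrt\delta$. An $l_\infty$ trust region of that size slows the motion along a valley, but it leaves the small Newton corrections across the valley intact. After about $\delta^{-1/2}$ such corrections, the iterates lie extremely close to the valley floor. They therefore pass extremely close to the next saddle point, where the residual is tiny. The tube shrinks accordingly and never widens again.

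Section 2 fixes notation, and Section 3 states the method and the test problems. Section 4 follows the iterates through the cells. Section 5 contains the main theorems.

We write $\|\cdot\|$ for the Euclidean norm and the associated matrix norm.

## 2 Notations

For $w=(x,y,z)$, let $L(w)=f(x)-y^Tg(x)-z^Tx$. The KKT residual of (1) and the norm used for it in [9] are

$$
r(w)=\begin{pmatrix}\nabla_xL(w)\\ g(x)\\ x\circ z\end{pmatrix},\qquad
\|r(w)\|_*=\max\{\|\nabla_xL(w)\|,\ \|g(x)\|,\ \|x\circ z\|\},\tag{2}
$$

where $\circ$ is the componentwise product. With $A(x)$ the Jacobian of $g$, we denote by $QP(x,W,b,\Delta)$ the subproblem

$$
\begin{array}{ll}\text{minimize} & \nabla f(x)^Ts+\frac12s^TWs\\
\text{subject to} & b+A(x)s=0,\quad x+s\ge0,\quad \|s\|_\infty\le\Delta.\end{array}
$$

Its multipliers $(y,z)$ are those of the equality and nonnegativity constraints.

The vector $[p]_h$ is obtained by projecting each component of $p$ onto $[-h,h]$. The tower function is defined by $\operatorname{tow}(0)=1$ and $\operatorname{tow}(i+1)=\exp(\operatorname{tow}(i))$.

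The letters $c$ and $C$ stand for positive constants whose values may change between occurrences. They never depend on $J$, the starting point or the tolerance rule.

## 3 The Method and the Test Problems

### 3.1 The method of Yamashita and Yabe

We restate the method of [9]. Its parameters $\tau,\beta,\varepsilon_0\in(0,1)$ are arbitrary.

**[Main Algorithm]**

**(Step 0)** Choose $w_0$ and a stopping tolerance $\varepsilon$, and put $k=0$.

**(Step 1)** Put
$$\delta_k=\tau\|r(w_k)\|_*.\tag{3}$$

**(Step 2)** Run Restoration Algorithm from $x_k$ with $\delta=\delta_k$. If its output $w$ satisfies $\|r(w)\|_*\le\delta_k$, put $w_{k+1}=w$ and go to Step 4.

**(Step 3)** Run Minimization Algorithm from that output with $\delta=\delta_k$, and call the result $w_{k+1}$.

**(Step 4)** Stop if $\|r(w_{k+1})\|_*\le\varepsilon$. If not, increase $k$ and return to Step 1. □

**[Restoration Algorithm]**

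**(Step 1)** Compute a solution $s$ and multipliers $(y,z)$ of $QP(x,G,g(x),\Delta_R)$.

**(Step 2)** Replace $x$ by $x+\alpha s$, where $\alpha$ is the largest of $1,\beta,\beta^2,\dots$ with
$$\|g(x+\alpha s)\|<\max\{\delta,(1-\varepsilon_0\alpha)\|g(x)\|\}.$$

**(Step 3)** Output $(x,y,z)$ if $\|g(x)\|<\delta$. If not, return to Step 1. □

**[Minimization Algorithm]**

**(Step 1)** Compute multipliers $(y,z)$ of the linear program $QP(x,0,0,1)$. Output $w=(x,y,z)$ if $\|r(w)\|\le\delta$.

**(Step 2)** Let $s_T$ solve $QP(x,H,0,\Delta_T)$. Let $s$ solve $QP(x,H,g(x),\Delta)$, where $\Delta\ge\Delta_T$ makes this subproblem feasible. Write $Q$ for their common objective function.

**(Step 3)** Put $\bar s=\min\{\|s_T\|_\infty/\|s\|_\infty,1\}s$ and $s_\rho=(1-\rho)s_T+\rho\bar s$, where $\rho$ is the largest of $1,\beta,\beta^2,\dots$ with $Q(s_\rho)\le\frac12Q(s_T)$.

**(Step 4)** Let $\Delta f=f(x+s_\rho)-f(x)$. Halve $\Delta_T$ if $\|g(x+s_\rho)\|\ge\delta$ or $\Delta f>\frac14Q(s_\rho)$. Otherwise, double it if $\Delta f\le\frac34Q(s_\rho)$.

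**(Step 5)** Replace $x$ by $x+s_\rho$ if $\Delta f\le0$ and $\|g(x+s_\rho)\|<\delta$. Return to Step 1. □

The asymptotic theorems of [9] concern infinite runs, so we take $\varepsilon=0$ except in Corollary 1.

For comparison, the *penalty SQP method* computes its direction from $QP(x,G,g(x),\infty)$. It backtracks from the unit step until the Armijo condition with constant $1/4$ holds for the penalty function $f+\|g\|_1$ of Han [7].

### 3.2 The test problems

Fix a nondecreasing $C^\infty$ function $\varphi$ that equals $-1$ on $(-\infty,0]$, equals $1$ on some interval $[\xi_3,\infty)$, and has the following properties.

(a) $\varphi'\le3$ everywhere, and $\varphi'\le\frac12$ wherever $\varphi\le\frac12$.

(b) $\varphi'=1$ at exactly two points $\xi_1<\xi_2$, and $\varphi''(\xi_1)>0>\varphi''(\xi_2)$.

(c) $\varphi'\ge2$ on a closed interval of positive length.

For instance, $\varphi'$ may consist of a bump of height at most $1/2$ and area $7/4$, followed by a standard unimodal bump of height $3$ and area $1/4$.

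Fix $\eta\in(0,1/8]$, no larger than the length of the interval in (c), such that $\eta^2\max|\varphi''|\le1/2$. Fix also two further $C^\infty$ functions.

- The function $\chi$ equals $a-a^2$ near $a=0$. It is concave on $[0,\infty)$ and equals $\eta$ on $[1,\infty)$. It is negative on $(-\infty,0)$ and constant on $(-\infty,-1]$.
- The function $U$ is convex, vanishes on $(-\infty,4]$, and is affine with positive slope on $[5,\infty)$. Its only purpose is to make level sets compact.

Two more numbers, $\kappa\in(0,1/8]$ and $\ell\ge120$, will be fixed in (7) and (15), in this order. They depend only on $\tau$. For an integer $J\ge1$, put $P=\ell+\xi_3/\eta$, $v^*=JP+\ell+1$ and

$$
B(v)=\begin{cases}-1, & v\le0,\\ (-1)^j\varphi(\eta(v-jP-\ell)), & jP\le v\le(j+1)P,\quad 0\le j<J,\\ (-1)^{J+1}, & v\ge JP.\end{cases}
$$

We write $x=(u+2,v+2,t+2)^T$ and $p=(u,v)$. Problem $(\mathrm P_J)$ is problem (1) with

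$$
f(x)=F(u,v)=\int_0^{v^*-v}\chi(a)\,da+B(v)\cos u+U(u),\qquad g(x)=t-\kappa\cos v.\tag{4}
$$

The iterates will have $p$ in the rectangle $S=(0,\pi)\times[0,v^*)$.

Cell $j$ begins with the *plateau* $jP\le v\le jP+\ell$. For $j<J$, it ends with the *ramp* $jP+\ell<v<(j+1)P$. In cell $j$ we use the coordinate $\theta=u$ if $j$ is even and $\theta=\pi-u$ if $j$ is odd. For $j<J$ and $\xi=\eta(v-jP-\ell)$, we have

$$
F_\theta=-\varphi(\xi)\sin\theta,\qquad F_v=-\eta\bigl(1-\varphi'(\xi)\cos\theta\bigr).\tag{5}
$$

These formulas remain valid on the next plateau. In the last cell, where $v\ge JP$,

$$
F_\theta=\sin\theta,\qquad F_v=-\chi(v^*-v).\tag{6}
$$

Thus the line $\theta=0$ is a valley floor on the plateau and turns into a ridge on the ramp. Note that $|F_u|\le1$ and $|F_v|\le4\eta\le1/2$ on $S$. Let $x^*$ be the feasible point of the last cell with $\theta=0$ and $v=v^*$, and let $w^*=(x^*,0,0)$.

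The first lemma shows that these problems are uniformly well behaved.

**Lemma 1** *(i) The derivatives of $f$ and $g$ of each positive order are bounded on $\mathbf R^3$ independently of $J$, and $\|\nabla g\|\ge1$. Every set $\{x\ge0\mid f(x)\le b_1,\ |g(x)|\le b_2\}$ is compact.*

*(ii) There are exactly $2J+2$ KKT points with $p$ in the closure $\bar S$, and $\nabla F\neq0$ on $S$. At these KKT points, $\|(\nabla^2F)^{-1}\|\le C$. The only local minimizer among them is $x^*$, and it is a global minimizer.*

*(iii) $\|\nabla^2F\|\le1$ on $\bar S$.*

*Proof.* Part (i) follows directly from (4).

(ii) A feasible point with $p\in\bar S$ has $x>0$. The KKT conditions then give $z=0$, $y=0$ and $\nabla F=0$. In (5), $F_v=0$ requires $\varphi'\cos\theta=1$, and so $\varphi>1/2$ by (a). The equation $F_\theta=0$ then gives $\theta=0$, whence $\xi\in\{\xi_1,\xi_2\}$. The Hessians at these points are $\operatorname{diag}(-\varphi(\xi_i),\eta^2\varphi''(\xi_i))$. In (6), the critical points have $v=v^*$ and $\theta\in\{0,\pi\}$, with Hessians $\operatorname{diag}(\pm1,1)$. Since the feasible set is locally a graph over $p$, and $f\ge-1=f(x^*)$, the claims follow.

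(iii) In (5), the diagonal entries of $I\pm\nabla^2F$ are at least $1-|\cos\theta|\ge\frac12\sin^2\theta$ and $\frac12$, respectively. The square of the off-diagonal entry is at most $9\eta^2\sin^2\theta\le\frac14\sin^2\theta$. Both matrices are therefore positive semidefinite. In (6), the Hessian is $\operatorname{diag}(\cos\theta,\chi')$ with $0\le\chi'\le1$. □

## 4 Global behavior

We now specify the choices left open by the algorithm. We also allow more general tolerances than (3).

**Assumption I**

**(I1)** The problem is $(\mathrm P_J)$, and the matrices are $H=\operatorname{diag}(1,1,0)$ and $G=H+\nabla g(x)\nabla g(x)^T$.

**(I2)** $\Delta_R=1$. Each call of Minimization Algorithm starts with $\Delta_T=1$, and doubling is cut off at $1$. Step 2 of that algorithm uses $\Delta=\Delta_T$ whenever this gives a feasible subproblem.

**(I3)** The starting point has $(u,v,t)\in[1,2]\times[0,1]\times[-\frac14,\frac14]$, $y_0=0$ and $z_0=0$.

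**(I4)** The tolerances are nonincreasing and satisfy $\delta_k\ge\tau\|r(w_k)\|_*$.

The matrix $H$ equals $\nabla_x^2L(w^*)$. By Lemma 1(iii), its leading block is also the standard convexification of $\nabla^2F$ in which each eigenvalue $\lambda$ is replaced by $\max\{\lambda,1\}$. The rank-one term makes $G$ positive definite without changing any step. In (I2), the restoration radius is bounded below and all radii are bounded above, as [9] requires.

Since $\|r(w_{k+1})\|_*\le\delta_k$, rule (3) satisfies (I4). As $\|r(w_0)\|_*<2$, so does every prescribed sequence with $\delta_0\ge2\tau$ and $\tau\delta_k\le\delta_{k+1}\le\delta_k$. Examples are $2(k_0/(k+k_0))^q$ and $2(\log k_0/\log(k+k_0))^q$ with $k_0$ large.

### 4.1 The steps of the two methods

We will see that every step is a truncated gradient step for $F$. The next lemma records what we need about such steps.

**Lemma 2** *Let $p\in S$, $h>0$, $p^+=p-[\nabla F(p)]_h$ and $\sigma=v^+-v$. Then $p^+\in S$ and*
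$$\|\nabla F(p^+)\|_\infty\ge c_0\sigma^2,$$
*where $c_0>0$ depends only on $\varphi$, $\eta$ and $\chi$.*

*Proof.* Since $|B|\le1$ and $\sin u<\min\{u,\pi-u\}$, we have $0<u^+<\pi$. Moreover, $|\sigma|\le4\eta$, the step $\sigma$ is negative only on a ramp, and $\chi(a)<a$ for $a>0$. Hence $0\le v^+<v^*$.

Suppose that $v^+>v^*-1$, and put $a=v^*-v\in(0,2)$. The convex function $a-\chi(a)$ equals $a^2$ near zero, so it is at least a constant multiple of $a^2$ on $[0,2]$. We also have $0<\sigma\le\chi(a)<a$. Concavity of $\chi$ gives
$$|F_v(p^+)|=\chi(a-\sigma)\ge\eta(a-\sigma)\ge\eta(a-\chi(a)),$$
which proves the estimate in this case.

Now let $v^+\le v^*-1$. The estimate is clear if $|F_v(p^+)|\ge\eta/2$. Otherwise $p^+$ lies on a ramp and $\varphi'(\xi^+)\cos\theta^+>1/2$. Then $\theta^+<\pi/2$ and $\varphi(\xi^+)>1/2$. One step changes $\varphi$ by at most $12\eta^2<1/4$, so $\varphi(\xi)>0$ and $\theta<\theta^+$. It follows that $0\le\cos\theta-\cos\theta^+\le\sin\theta^+$, and (5) yields

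$$
|\sigma|\le|F_v(p)|\le|F_v(p^+)|+\tfrac12|\sigma|+3\eta\sin\theta^+\le|F_v(p^+)|+\tfrac12|\sigma|+|F_\theta(p^+)|.
$$

Thus $\sigma^2\le|\sigma|\le4\|\nabla F(p^+)\|_\infty$. □

From now on,

$$\kappa=\min\{1/8,\ \tau,\ c_0\}.\tag{7}$$

A *move* is an accepted step of either inner algorithm. We number the resulting points $x^0=x_0,x^1,x^2,\dots$, and put $p^i=(u_i,v_i)$ and $\sigma_i=v_{i+1}-v_i$. The move from $x^i$ belongs to the outer iteration $k(i)$, and $\delta(i)=\delta_{k(i)}$ is the tolerance in force.

**Lemma 3** *Under Assumption I, Main Algorithm makes infinitely many moves, all $p^i$ lie in $S$, and the following statements hold.*

*(i) $p^{i+1}=p^i-[\nabla F(p^i)]_{h_i}$ with $h_i\ge\min\{1,\sqrt{\delta(i)}\}$.*

*(ii) $|g(x^{i+1})|=\frac12\kappa\sigma_i^2|\cos\bar v_i|<\delta(i)$ for some $\bar v_i$ between $v_i$ and $v_{i+1}$.*

*(iii) If $2\|\nabla F(p^{i+1})\|\le\delta(i)$, then $k(i+1)=k(i)+1$.*

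*(iv) For $i'<i$,*
$$\delta(i)\ge\min\Bigl\{\delta(i'),\ \frac\tau2\min_{i'<l\le i}\|\nabla F(p^l)\|\Bigr\}.$$

*Proof.* We show inductively that $p\in S$, $|g(x)|\le1/2$ and $z=0$. This holds at the start. It implies that all components of $x$ exceed $1$, so the bounds $x+s\ge0$ are inactive whenever $\|s\|_\infty\le1$.

Consider $QP(x,W,b,h)$ with $W\in\{G,H\}$ and $h\le1$. The term $(\nabla g^Ts)^2$ is constant on its feasible set. If the bounds on $s_3$ are dropped, the problem separates and has the unique solution

$$
(s_1,s_2)=-[\nabla F(p)]_h,\qquad s_3=-b-\kappa s_2\sin v.\tag{8}
$$

Hence (8) solves the subproblem whenever $|s_3|\le h$. For $b=g(x)$, Taylor's theorem, Lemma 2 and (7) give

$$
g(x+s)=\tfrac12\kappa s_2^2\cos\bar v,\qquad |g(x+s)|\le\tfrac12\|\nabla F(p^+)\|_\infty\le\tfrac12.\tag{9}
$$

For $z=0$ and any $y$, we have $\nabla_xL=(F_u,\ F_v-y\kappa\sin v,\ -y)^T$. Therefore

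$$\|r(w)\|_*\ge\|\nabla_xL(w)\|\ge\tfrac12\|\nabla F(p)\|.\tag{10}$$

In Restoration Algorithm, (8) with $h=1$ has $|s_3|<1$ and so solves the subproblem. The multipliers are $z=0$ and, by the third stationarity equation, $y=-g(x)$. Using $|s_2|\le\min\{1/2,\|\nabla F(p)\|\}$, (10) and (I4), we obtain
$$|g(x+s)|\le\tfrac\tau4\|\nabla F(p)\|<\delta_k.$$
Thus Restoration Algorithm makes one full step and terminates.

Minimization Algorithm works only at points produced by a move. At such a point, $|g(x)|<\delta$ and $|g(x)|\le\frac12\|\nabla F(p)\|_\infty$. The linear program has $|s_3|\le\kappa<1$, so its multipliers are $y=0$ and $z=0$. The residual tested in Step 1 is consequently at most $2\|\nabla F(p)\|$.

We claim that $\Delta_T\ge\min\{1,2\sqrt\delta\}$ throughout the call. Suppose that this holds at the current iteration. Since $|g(x)|\le\min\{1/2,\sqrt\delta\}$, we have
$$|g(x)|\le\mu/2,\qquad\text{where }\mu=\min\{\Delta_T,\|\nabla F(p)\|_\infty\}>0.$$
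For $h=\Delta_T$ and $b\in\{0,g(x)\}$, formula (8) thus gives $\|(s_1,s_2)\|_\infty=\mu$ and $|s_3|\le5\mu/8$. Hence $\Delta=\Delta_T$. The steps $s_T$ and $s$ have the same first two components, the same $l_\infty$ norm and the same negative value of $Q$. It follows that $\bar s=s$, $\rho=1$ and $s_\rho=s$.

By Lemma 1(iii) and the convexity of $S$, we have $\Delta f\le Q(s)<0$. So the step is rejected, and the radius is halved, only if $\delta\le|g(x+s)|\le\Delta_T^2/16$. The halved radius is then at least $2\sqrt\delta$. This proves the claim and excludes an infinite run of rejections.

The induction is complete, and (i)–(iii) follow. For (iv), let the outer iteration $k(i)$ start at $x^l$. If $l\le i'$, then $\delta(i)=\delta(i')$. Otherwise (I4) and (10) give $\delta(i)\ge\frac\tau2\|\nabla F(p^l)\|$. □

The comparison method takes the same steps without truncation.

**Lemma 4** *Under (I1) and (I3), the penalty SQP method always accepts the unit step. It has $z=0$, $p^i\in S$ and $p^{i+1}=p^i-[\nabla F(p^i)]_1$.*

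*Proof.* Since $\|\nabla F\|_\infty\le1$, the same induction shows that the direction is (8) with $b=g(x)$ and $h=1$. The directional derivative of $f+|g|$ is $-\|\nabla F\|^2-|g(x)|$. By Lemma 1(iii) and (9), the unit step changes $f+|g|$ by at most $-(\frac12-\frac1{16})\|\nabla F\|^2-|g(x)|$. The Armijo condition is satisfied. □

### 4.2 Upper estimates

Let $T_j$ be the first index with $v_i\ge jP$, and let $N$ be the first index with $v_i>v^*-1$. For Main Algorithm, put
$$\nu_j=\max\{1,\delta(T_j)^{-1/2}\}.$$
This nondecreasing sequence measures the slowdown on entering cell $j$. For the penalty SQP method, put $\nu_j=1$ and $h_i=1$.

**Lemma 5** *Let Assumption I hold. For either method, $T_0,\dots,T_J$ and $N$ are finite. At index $T_j$ we have $v\le jP+1$ and, in the coordinate of cell $j$, $\theta\le2\pi/3$. Furthermore,*

$$
\nu_{j+1}\le\exp(\exp(C\nu_j)),\qquad N\le J\exp(C\nu_J),\tag{11}
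$$

*and $\|\nabla F(p^i)\|\ge\exp(-\exp(C\nu_J))$ for all $i<N$.*

*Proof.* We treat Main Algorithm. For the other method, the lower bounds on $h_i$ used below hold trivially. The assertion about $T_0=0$ follows from (I3). Assume it for some $T_j$ with $j<J$, and write $\lambda(\theta)=\log(4/\theta)$.

Let $T'$ be the first index after $T_j$ with $\varphi(\xi)>1/2$. From $T_j$ until just before $T'$, property (a) gives $-F_v\ge\eta/2$. Lemma 3(i) and (iv) then give $h_i\ge c/\nu_j$. Hence $T'-T_j\le C\nu_j$.

A move can decrease $v$ only if $\varphi'>1$, and hence only if $\varphi>1/2$. One move changes $\varphi$ by less than $1/4$. Therefore $\varphi\ge1/4$ from $T'$ until $T_{j+1}$, and $\theta$ increases during this period. While $\theta\le\pi/2$ we have $|F_\theta|\ge\theta/8$, and afterwards $-F_v\ge\eta$. So, from $T_j$ up to and including $T_{j+1}$,

$$
\|\nabla F(p^i)\|\ge\gamma:=\min\{\eta/2,\ \theta_{T'}/8\},\qquad \delta(i)\ge\min\{\delta(T_j),\tau\gamma/2\}.\tag{12}
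$$

In particular, the radii in this cell have a lower bound $\hat h\in(0,1]$.

From $T'$ on, each move with $\theta\le\pi/2$ increases $\theta$ by at least $\min\{\hat h,\theta/8\}$. There are at most $C(1/\hat h+\lambda(\theta_{T'}))$ such moves. Each later move in the cell increases $v$ by at least $\min\{\hat h,\eta\}$, so there are at most $C/\hat h$ of those. Thus $T_{j+1}$ is finite, and we may now take $\hat h=1/\nu_{j+1}$.

By (c) and the choice of $\eta$, the ramp contains an interval of length $1$ on which $\varphi'\ge2$. The first move that passes its right end starts inside it and has $F_v<0$. By (5), this move starts with $\theta>\pi/3$. Since $\theta$ keeps increasing, the new coordinate $\pi-\theta$ is less than $2\pi/3$ at $T_{j+1}$. Also $v\le(j+1)P+1/2$ there. This completes the induction.

It remains to bound $\lambda(\theta_{T'})$. Every move satisfies
$$\theta^+\ge\theta-\sin\theta\ge\theta^3/6-\theta^5/120\ge\theta^3/16.$$
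So one move at most triples $\lambda(\theta)$, and by symmetry the same holds for $\lambda(\pi-\theta)$. The latter is at most $2$ at $T_j$ and whenever $\theta\le\pi/2$. By the counts above, at most $C\nu_{j+1}$ moves in the cell start with $\theta>\pi/2$. Hence $\lambda(\pi-\theta)\le\exp(C\nu_{j+1})$ at $T_{j+1}$, with the same constant for all cells.

Applying this to cell $j-1$, or using (I3) if $j=0$, we get $\lambda(\theta_{T_j})\le\exp(C\nu_j)$. Since $T'-T_j\le C\nu_j$, also $\lambda(\theta_{T'})\le\exp(C\nu_j)$. Consequently,
$$\gamma\ge\exp(-\exp(C\nu_j)),\qquad T_{j+1}-T_j\le\exp(C\nu_{j+1}).$$
Together with (12), this gives the first inequality in (11). On the last plateau $-F_v=\eta$, and so $N-T_J\le C\nu_J$ as before. Collecting the estimates for all cells proves the remaining assertions. □

### 4.3 Lower estimates

Put $\Lambda=\ell\sqrt\kappa/20$. We first show that a narrow tube drives the iterates very close to the valley floor.

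**Lemma 6** *Let Assumption I hold, and let $0\le j\le J$. Either method makes at least $\Lambda\nu_j$ moves in crossing plateau $j$, and its first iterate beyond this plateau satisfies*
$$\theta\le3\exp\bigl(-3^{\Lambda\nu_j}/7\bigr).$$

*Proof.* On the plateau,
$$\sigma_i=\min\{h_i,\eta\},\qquad\theta_{i+1}=\theta_i-\min\{h_i,\sin\theta_i\}.$$
Call a move *cut* if $h_i<\sin\theta_i$. A cut move decreases $\theta$ by at least $\sigma_i$. Since $\theta$ starts below $3$, the cut moves together advance $v$ by less than $3$.

The interval $[jP+1,jP+\ell]$ contains at least $(\ell-2)/\pi-1\ge\ell/4$ unit intervals centered at multiples of $\pi$. The moves starting in any one of them advance $v$ by at least $1-\eta\ge1/2$ in total. The uncut moves starting in these intervals therefore advance $v$ by at least $\ell/8-3\ge\ell/10$.

Each such move has $\sigma_i\le2/(\sqrt\kappa\,\nu_j)$. This is clear if $\nu_j=1$. Otherwise we have $|\cos\bar v_i|\ge\cos1>1/2$ in Lemma 3(ii), which gives $\kappa\sigma_i^2/4<\delta(T_j)=\nu_j^{-2}$. Hence there are at least $\Lambda\nu_j$ uncut moves.

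An uncut move gives $\theta^+=\theta-\sin\theta$, so $\theta^+/\sqrt6\le(\theta/\sqrt6)^3$. Initially $\theta/\sqrt6\le2\pi/(3\sqrt6)<e^{-1/7}$, and no move on the plateau increases $\theta$. The bound follows. □

The next lemma closes the feedback loop. The iterates now linger at the saddle point, and the tolerance is updated many times.

**Lemma 7** *Let Assumption I hold, and let $\ell$ exceed a threshold that depends only on $\tau$. For $j<J$, put $M_j=\lceil2^{\Lambda\nu_j}\rceil$. Then Main Algorithm satisfies $T_{j+1}-T_j\ge M_j$, and*

$$
\delta(T_{j+1})<2^{-M_j}\quad\text{or}\quad k(T_{j+1})\ge k(T_j)+M_j.\tag{13}
$$

*Proof.* Write $M=M_j$ and $\zeta=2^{-2M-1}$. The constants $c_1,c_2,C_1$ in this proof do not depend on $\ell$. Let $\hat p$ be the saddle point with $\theta=0$ and $\xi=\xi_1$. Put $a=(\xi_1-\xi)/\eta$, which is the remaining distance to $\hat p$ in the variable $v$, and $\bar a=\xi_1/\eta$.

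By (b) and the choice of $\eta$, there is $c_1>0$ such that $c_1a\le\eta(1-\varphi'(\xi))\le a/2$ for $0\le a\le\bar a$. In this range, (5) gives

$$c_1a\le-F_v\le a/2+\theta.\tag{14}$$

Since $\xi_1>1/2$ by (a), the first iterate beyond the plateau has $\zeta<a\le\bar a$.

As long as $a_i>\zeta$, the iterates move forward. All gradients from $T_j$ up to index $i$ then have norm at least $c_1a_i$. On the ramp this follows from (14), and on the plateau from $\eta\ge c_1\bar a$. Lemma 3(i) and (iv) yield

$$
\sigma_i\ge\min\Bigl\{\frac1{\nu_j},\ \Bigl(\frac{\tau c_1a_i}2\Bigr)^{1/2},\ c_1a_i\Bigr\}\ge\frac{c_2a_i}{\nu_j}
$$

for some $c_2\in(0,1)$. So the first index $i_1\ge T_j$ with $a\le\zeta$ is reached after at most
$$R=\lceil(\nu_j/c_2)\log(\bar a/\zeta)\rceil$$
moves on the ramp.

Each of these moves at most doubles $\theta$. We have $\log(3\cdot2^R/\zeta)\le C_1\nu_j2^{\Lambda\nu_j}$. If $\Lambda$ is large enough, this is at most $3^{\Lambda\nu_j}/7$ for every value of $\nu_j\ge1$. Lemma 6 then shows that $\theta\le\zeta$ on the ramp up to and including index $i_1$. The upper bound in (14) gives $a_{i_1}\ge-\zeta$. Therefore $\|p^{i_1}-\hat p\|\le2\zeta$.

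By Lemma 1(iii), $\|\nabla F(p)\|\le\|p-\hat p\|$, so a move at most doubles the distance to $\hat p$. For the $M$ indices $i_1\le i<i_1+M$, we conclude that
$$2\|\nabla F(p^i)\|\le2\|p^i-\hat p\|\le2^{M+1}\zeta=2^{-M}.$$
These indices lie strictly between $T_j$ and $T_{j+1}$, because the ramp extends at least one unit beyond $\hat p$. If $\delta(T_{j+1})\ge2^{-M}$, then by Lemma 3(iii) a new outer iteration starts at each of them. This proves (13). □

We finally fix $\ell\ge120$ so large that Lemma 7 applies, that $\Lambda\ge2$, and that

$$
\bigl(2\max\{\tau,\tfrac12\}^{M}\bigr)^{-1/2}\ge\exp(\exp(\nu))\quad\text{for all }\nu\ge1,\ M\ge2^{\Lambda\nu}.\tag{15}
$$

The family $(\mathrm P_J)$ now depends only on $\tau$.

At index $N$, Lemma 6 gives $\theta\le3e^{-9/7}<1$, and $|x_3-x_3^*|\le|g(x)|+2\kappa<1$. Thus, for either method, **$N$ is the first index with $\|x^i-x^*\|_\infty<1$.**

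## 5 Onset of superlinear convergence

We first confirm that the method does converge, and that its final rate is fast.

**Theorem 1** *Under Assumption I, the sequence $\{w_k\}$ of Main Algorithm converges to $w^*$, and $\{x^i\}$ converges Q-quadratically to the global minimizer $x^*$.*

*Proof.* From index $N$ on, both $\theta<1$ and $a=v^*-v$ decrease. By (6), $\|\nabla F(p^i)\|$ is then nonincreasing, and Lemma 3 gives
$$h_i\ge\min\bigl\{1,\ \delta(N)^{1/2},\ (\tau\|\nabla F(p^i)\|/2)^{1/2}\bigr\}.$$
The steps in $p$ tend to zero, because both coordinates are monotone and bounded. Hence $\nabla F(p^i)\to0$ and $(\theta_i,a_i)\to0$.

For large $i$, we therefore have $h_i\ge\|\nabla F(p^i)\|$, and so
$$\theta_{i+1}\le\theta_i^3/6,\qquad a_{i+1}=a_i^2,\qquad|g(x^{i+1})|\le\kappa a_i^2/2.$$
Since $t=g(x)+\kappa\cos v$, the convergence is Q-quadratic. By Lemma 3(iii), every outer iteration terminates. Its multipliers are $z=0$ and either $y=0$ or $y=-g(x_k)$, and they tend to zero. □

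With rule (3), these runs satisfy the hypotheses of the convergence theorems in [9]. The global theory assumes twice continuously differentiable data, compact level sets, bounded matrices and bounded radii. These follow from Lemma 1 and Assumption I.

The local theory assumes convergence to a KKT point with linear independence, strict complementarity and second-order sufficiency. These hold at $w^*$, since $x^*>0$ and $\nabla^2F=I$ there. It also assumes uniform definiteness and invertibility of $G$, and a projected Dennis–Moré condition. Our matrices $G$ have eigenvalues in $[1/2,2]$, and the projection of $G-\nabla_x^2L(w^*)=\nabla g\nabla g^T$ onto the tangent space is exactly zero.

We can now prove the main result.

**Theorem 2** *Let (I1)–(I3) hold. There is an integer $C$, depending only on $\tau$, such that for every $J\ge1$, Main Algorithm with rule (3) satisfies*

$$\operatorname{tow}(2J)\le N\le\operatorname{tow}(2J+C).\tag{16}$$

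*From the same starting point, the penalty SQP method satisfies $N\le CJ$.*

*Proof.* Rule (3) gives $\delta_{k+1}\le\tau\delta_k$, so $\delta_k\le2\tau^k$. Both alternatives in (13) then imply $\delta(T_{j+1})\le2\max\{\tau,1/2\}^{M_j}$. By (15),

$$\nu_{j+1}\ge\exp(\exp(\nu_j)).\tag{17}$$

Since $\nu_0\ge1$, we obtain $\nu_J\ge\operatorname{tow}(2J)$. Lemma 6 gives $N\ge\nu_J$.

For the upper bound, take $C\ge1$ in (11) and put $\mu_j=2C\nu_j$. As $\mu_j\ge2C$,
$$\mu_{j+1}\le2C\exp(\exp(\mu_j/2))\le\exp(\exp(\mu_j)).$$
Moreover, $\mu_0$ is bounded because $\delta_0\ge\tau\eta$. Thus $\mu_J$ is at most a tower of height $2J+O(1)$. By (11), the same is true of $N$.

For the penalty SQP method, (11) applies with $\nu_J=1$. □

Both $f(x_0)-f(x^*)$ and $\|x_0-x^*\|$ are $O(J)$. So no elementary function of these quantities and of the constants in Lemma 1 bounds the number of steps needed to approach the limit. This remains true on average over the box in (I3).

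A positive stopping tolerance shortens the run, but then the run ends at the wrong kind of point.

**Corollary 1** *Let (I1)–(I3) hold. There is $\varepsilon_1>0$, depending only on $\tau$, with the following property. Let $0<\varepsilon<\varepsilon_1$ and $\operatorname{tow}(2J)^2\ge1/(\tau\varepsilon)$. Then Main Algorithm with rule (3) stops at a point $w$ such that $d^T\nabla_x^2L(w)d<-1/12$ for a unit vector $d$ with $A(x)d=0$. With the same stopping test, the penalty SQP method does not stop before $\|x^i-x^*\|_\infty<1$.*

*Proof.* Consider the infinite run, and let $k=k(T_J)$. By (17), $\nu_J>\nu_0$, so $k\ge1$ and
$$\|r(w_k)\|_*=\delta_k/\tau=1/(\tau\nu_J^2)\le\varepsilon.$$
The finite run thus stops at some $x^i$ with $i\le T_J$.

If $\varepsilon_1\le\eta/4$, then (10) gives $|F_v|<\eta/2$ there. The point lies on a ramp with $\varphi'\cos\theta>1/2$, so $\varphi>1/2$ and $\cos\theta>1/6$. For $d=(1,0,0)^T$, the curvature is $-\varphi\cos\theta<-1/12$.

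For the penalty SQP method, Lemma 5 and (10) bound the residual below by a positive constant before index $N$. It suffices to take $\varepsilon_1$ below this constant as well. □

Since the global theory of [9] needs only $\delta_k\to0$, one may hope to avoid the delay by reducing the tolerance more slowly. The last theorem shows how slow the reduction has to be on these problems.

**Theorem 3** *Let Assumption I hold, and let $K,q>0$. Main Algorithm has the following properties, where $J_0$, $c_3>0$ and the $o(1)$ term depend only on $\tau$, $K$ and $q$.*

*(i) If $\delta_k\le K(k+1)^{-q}$ for all $k$, then $N\ge\operatorname{tow}(J-J_0)$ for $J\ge J_0$.*

*(ii) If $q>2$ and $\delta_k\le K(\log(k+2))^{-q}$ for all $k$, then $N\ge\exp(\exp(\exp(c_3J)))$ for $J\ge J_0$.*

*(iii) If $q<2$ and $\delta_k\ge K(\log(k+2))^{-q}$ for all $k$, then $N\le J^{1+o(1)}$ as $J\to\infty$.*

*Proof.* Since $\Lambda\ge2$, we have $2^{M_j/2}\ge\nu_j+1$ and $\log M_j\ge\nu_j$. By (13), each cell increases $\nu_j$ or $k(T_j)$ by at least one. Hence $\nu_j\ge j/2$ or $k(T_j)\ge j/2$ for every $j\le J$. In cases (i) and (ii), it follows that $\nu_j$ exceeds any prescribed number from some index $j_0$ on, where $j_0$ is independent of $J$.

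(i) For a suitable $b\in(0,1]$ and all large $\nu_j$, (13) gives
$$\nu_{j+1}\ge\min\bigl\{2^{M_j/2},\ K^{-1/2}M_j^{q/2}\bigr\}\ge\exp(b\nu_j).$$
After $j_0$ is enlarged, the numbers $\mu_j=b\nu_j/2$ satisfy $\mu_j\ge1$ and $\mu_{j+1}\ge\exp(\mu_j)$ for $j\ge j_0$. Thus $N\ge\nu_J\ge\operatorname{tow}(J-j_0)$.

(ii) Put $q'=(q+2)/4$, so that $1<q'<q/2$. For all large $\nu_j$, (13) gives
$$\nu_{j+1}\ge\min\bigl\{2^{M_j/2},\ K^{-1/2}(\log M_j)^{q/2}\bigr\}\ge\nu_j^{q'}.$$
Therefore $\nu_{J-1}\ge\exp((q')^{J-1-j_0})$ for a suitable $j_0$ and all $J>j_0$. By Lemma 7, $N\ge M_{J-1}\ge\exp(\nu_{J-1})$, and the assertion follows.

(iii) Every outer iteration contains a move, so $k(T_J)\le N$. Inequality (11) now gives
$$\log N\le\log J+C\max\bigl\{1,\ K^{-1/2}(\log(N+2))^{q/2}\bigr\}.$$
Since $q/2<1$, this implies $\log N\le(1+o(1))\log J$. □

## 6 Concluding remarks

The superlinear convergence theorem of Yamashita and Yabe cannot be supplemented by an elementary bound on the number of steps before the fast phase. This is so even for uniformly regular problems in three variables and for a whole box of starting points. Freedom from the Maratos effect near the solution is thus compatible with a non-elementary slowdown relative to a penalty method.

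The delay comes from the fact that the tube cannot widen. The restoration estimate in Lemma 3 shows that a tolerance recomputed from the current residual after every move would accept all full steps on $(\mathrm P_J)$. We have not studied the global convergence of such a variant on general problems.

Our results concern exact arithmetic and the implementation in Assumption I. The proof uses convex models with the exact curvature across the valley, the box shape of the trust region, and the choice $\Delta=\Delta_T$. It does not cover indefinite exact Hessians, or a radius $\Delta$ that stays large while $\Delta_T$ shrinks. The borderline case $q=2$ of the logarithmic tolerances is also left open.
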